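\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bn}{\mathbf{n}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bmm}{\mathbf{m}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}\newcommand{\cC}{\mathcal{C}}\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cY}{\mathcal{Y}}
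\newcommand{\CG}{C_{\rm G}}\newcommand{\PG}{P_{\rm G}}\newcommand{\sI}{\mathsf{I}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{Random rotations transfer the reliability of Gaussian channel codes to memoryless channels and to binary input channels with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse superposition codes with rotational invariant coding matrices are predicted to remain good when the additive white Gaussian noise (AWGN) channel is replaced by another memoryless channel. We prove a transfer principle of this kind for arbitrary equal-energy codes, at the level of the block error probability. Take a memoryless channel whose mutual information under standard Gaussian input exceeds $\frac12\ln(1+s)$. After a Haar rotation known to the receiver, a code can be decoded on this channel with block error probability at most the one it has on the AWGN channel of signal-to-noise ratio $s$, plus an exponentially small term. For sign-quantized codewords the comparison extends to binary input channels with arbitrary memory. The extra term is then $o(1)$ plus the probability that the information density per bit falls below a fixed $R>\frac12\ln(1+s)$. For even memoryless channels and for channels with memory we exclude nearly antipodal codewords, which costs an arbitrarily small fraction of the power. The threshold $\frac12\ln(1+s)$ cannot be lowered. Our decoders are not computationally efficient.
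\end{abstract}

\section{Introduction}
Sparse superposition (SS) codes were designed for the AWGN channel, whose capacity they reach under optimal decoding \cite{JB} and under message passing \cite{RGV}. They were then found to work on general memoryless channels too \cite{BDM}. Rotational invariant coding matrices followed the same route. Hou et al.\ \cite{Hou} obtained by the replica method a spectral criterion for reaching the AWGN capacity; see \cite{Xu} for a proof of achievability with power allocation. Liu, Fu, Barbier and Hou \cite{Liu} then argued, again with replicas, that the criterion carries over to memoryless channels, and that the error floor disappears when the input is binary. Each extension analyzed the code anew. This raises a question that no longer involves superposition: \emph{is every good AWGN code, once rotated, good on other channels of the same capacity?}

We answer it positively, for any fixed margin in capacity. Result~\ref{res:mem} treats memoryless channels with real input. It shows that the block error probability of a rotated equal-energy code is at most its AWGN error probability plus an exponentially small term. Result~\ref{res:bin} gives the same comparison, up to $o(1)$ and the outage term of Shannon's random coding bound \cite{Sh}, for binary input channels with no assumption of stationarity, causality or finite memory. It also contains a code-independent form of the vanishing error floor. Both results need a mild condition to rule out the confusion of $\bx$ with $-\bx$. As a consequence, any capacity-achieving family of AWGN codes yields codes that are universal over these channels (Result~\ref{res:univ}).

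The closest earlier results are of two kinds. Rotations are known to transfer the performance of a code between additive noises of equal \emph{variance} \cite{Lap,SG}; see \cite{SA} for networks. Applied to a general channel, this argument retains only the part of the output that is linear in the input, which loses a constant fraction of the capacity. On the sign-quantized erasure channel of \cite{Liu} with erasure probability $0.1$ it reaches $0.61$ bit, whereas ours reaches the capacity $0.9$ bit. At equal \emph{capacity}, \c{S}a\c{s}o\u{g}lu \cite{Sas} bounded the error probability of a length-$M$ binary code on a more capable channel by $Mp+h_2(p)$, where $p$ is its original error probability, and the binary symmetric channel is the least capable symmetric binary channel \cite{Geng}. No such single-letter ordering exists in our setting, since a sign quantizer conveys nothing about a positive input. Finally, Reeves \cite{Ree} conjectured formulas for the mutual information of general rotational invariant models. Formulas of this type hold up to $o(M)$, and so do not control the block error probability.

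Our proofs have three stages. The first exchanges the two channels one coordinate at a time, as in \cite{KM}, and narrows the code down to a short list. It uses the Gaussian behavior of random projections \cite{DF}, in the spirit of \cite{RP}. The second removes from the list the words far from the transmitted one, using rows of the rotation kept in reserve. The third deals with the close words, with no assumption on the minimum distance. A passage from list decoding to unique decoding, for linear codes of large distance and by other means, appears in \cite{PSW}.

Logarithms are natural. A \emph{code} is a finite subset $\cC$ of $\Sph:=\{\bx\in\R^M:\|\bx\|^2=M\}$. The \emph{rotation} $\bU$ is Haar distributed on $\mathcal{O}(M)$, independent of the codeword $\bx$, and $\bz:=\bU\bx$. The decoder knows $\cC$, $\bU$ and the channel. Error probabilities include the average over $\bU$. We consider three kinds of channels.
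\begin{itemize}
\item \emph{AWGN channel}: $\tilde\by=\sqrt s\,\bx+\bw$, with $s>0$ and $\bw$ standard Gaussian. Its capacity is $\CG(s):=\frac12\ln(1+s)$. Let $D_\bx$ be the open convex cone of points closer to $\bx$ than to every other codeword. The optimal decoder recovers $\bx$ with probability $p(\bx):=\PP(\tilde\by\in D_\bx\mid\bx)$. Its average block error probability is $\PG:=1-|\cC|^{-1}\sum_\bx p(\bx)$.
\item \emph{Memoryless channel}: independent outputs $y_\mu\sim P_{\rm out}(\cdot\mid z_\mu)$. We set $C:=I(Z;Y)\in[0,\infty]$ for $Z\sim\mathcal N(0,1)$, the quantity called capacity in \cite{Liu}. The channel is \emph{even} if $P_{\rm out}(\cdot\mid z)=P_{\rm out}(\cdot\mid -z)$ for almost every $z$.
\item \emph{Binary input channel}: $\by\sim W(\cdot\mid\bc)$, where $\bc:=\sign(\bz)$ and $W$ is any kernel on $\{\pm1\}^M$. The input $\bc$ is uniform and independent of $\bx$. We set $f(\bc;\by):=2^M\PP(\bc\mid\by)$, and $\imath:=\ln f(\bc;\by)$ is the \emph{information density}.
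\end{itemize}
Output spaces are standard Borel. A code is \emph{$\delta_0$-non-antipodal} if $\|\bx+\bx'\|\ge\delta_0\sqrt M$ for all codewords $\bx,\bx'$. An event is \emph{negligible} if its probability is at most $e^{-\kappa M}$ for large $M$, for some $\kappa>0$. These bounds, and all $o(\cdot)$ terms, are uniform in the code and in the codeword. For $T\subset\{1,\dots,M\}$, a subscript $T$ selects coordinates or rows.

\section{Geometry of codes for the AWGN channel}
Let $\cC_\lambda:=\{\bx\in\cC:p(\bx)\ge\lambda\}$. These are the codewords we shall try to decode.

\begin{lemma}\label{lem:code}
i) A ball of radius $r$ contains at most $\lambda^{-2}e^{sr^2}$ points of $\cC_\lambda$. In particular $|\cC_\lambda|\le e^{(s+2)M}$ if $\lambda\ge e^{-M}$.

ii) Fix $a\in(0,1]$ and let $\lambda=e^{-aM}$. For large $M$, if $\bx$ is uniform on a subset $\cA$ of $\cC_\lambda$, then $H(\bx\mid\tilde\by)\le 3(a+\sqrt{sa})M$.
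\end{lemma}
\begin{proof}
Let $\bx_0$ be the center of the ball. For $\bx$ in the ball, Cauchy--Schwarz gives $p(\bx)^2\le e^{sr^2}\PP(\sqrt s\,\bx_0+\bw\in D_\bx)$. Summing over the disjoint cones proves i).

For ii), let $G:=-\ln\PP(\bx\mid\tilde\by)$. Since the cones are disjoint, $\PP(\tilde\by\in D_\bx,\,G\ge2aM)\le\lambda^2$. So all but a fraction $2\lambda$ of the words of $\cA$ satisfy $\PP(G<2aM\mid\bx)\ge\lambda/2$. For fixed $\bx$, $G$ is a $2\sqrt{sM}$-Lipschitz function of $\bw$. Gaussian concentration then gives $\E[G\mid\bx]\le2aM+2\sqrt{2sM\ln(2/\lambda)}$ for these words. For the others, $\E[G\mid\bx]\le\ln|\cA|\le(s+2)M$ by Jensen's inequality.
\end{proof}

The next lemma says that a small block of rows still sees the difference between distant codewords.

\begin{lemma}\label{lem:angle}
For $s,\beta,\delta>0$ there is $\theta_0\in(0,\pi/2)$ with the following property. Let $\bx\in\Sph$, $|T|\ge\beta M$, and $\cA\subset\Sph$ with $|\cA|\le e^{(s+2)M}$. Outside a negligible event, the angle between $\bU_T\bx$ and $\bU_T\bx'$ lies in $[\theta_0,\pi-\theta_0]$ for every $\bx'\in\cA$ with $\min_\pm\|\bx'\pm\bx\|\ge\delta\sqrt M$.
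\end{lemma}
\begin{proof}
Write $\bU\bx'=q\bz+\sqrt{1-q^2}\,\bb$. Here $\sqrt{1-q^2}\ge\delta/2$ and, given $\bz$, the vector $\bb$ is uniform on $\Sph\cap\bz^\perp$. Let $\Pi$ project on $\R^T\cap\bz^\perp$, of dimension $k=|T|-1$. The sine of the angle is at least $\delta\|\Pi\bb\|/(2\sqrt M)$. By \cite[Lemma 2.2]{DG}, $\PP(\|\Pi\bb\|^2\le\tau M)\le(e\tau M/k)^{k/2}$. This is at most $e^{-(s+3)M}$ for a small constant $\tau$, and a union bound concludes.
\end{proof}
This angle is the one between the projections of $\bx$ and $\bx'$ on the kernel of $\bU_{T^c}$, so it is a function of $\bU_{T^c}$.

\section{Asymptotic analysis by row replacement}
In this section $\bx$ is a random point of $\Sph$ taking at most $e^{(s+2)M}$ values. We compare its equivocation with $H(\bx\mid\tilde\by)$ up to $o(M)$, uniformly in its law.

\subsection{A scalar comparison}
For $v\in[0,1]$ write $Z=\sqrt{1-v}\,V+\sqrt v\,V'$ with $V,V'$ independent standard Gaussians. Define
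\[
\psi(v):=I(Z;Y\mid V),\qquad \psi_{\rm G}(C,v):=\tfrac12\ln(1-v+ve^{2C}).
\]
The function $\psi_{\rm G}$ is convex, nondecreasing and $1$-Lipschitz in $C$, and $\psi_{\rm G}(\CG(s),v)=\CG(sv)$. The following is the classical use of the entropy power inequality in \cite{Ber}.

\begin{lemma}\label{lem:epi}
A memoryless channel with $C<\infty$ satisfies $\psi(v)\ge\psi_{\rm G}(C,v)$.
\end{lemma}
\begin{proof}
We have $V=\sqrt{1-v}\,Z+\sqrt v\,N$ with $N$ standard Gaussian and independent of $(Z,Y)$. Also $e^{2h(Z|Y)}=2\pi e\,e^{-2C}$. The conditional entropy power inequality gives $e^{-2I(V;Y)}\ge(1-v)e^{-2C}+v$. Now use $\psi(v)=C-I(V;Y)$.
\end{proof}

\subsection{The contribution of one row}
Let $\langle\cdot\rangle$ be the average under a law of $(\bxi,b)\in\R^d\times[-1,1]$. Let $\bmm$ and $\Gamma$ be the mean and covariance of $\bxi$, and set
\[
v:=(1-\|\bmm\|^2/d)_+,\qquad \Delta:=\big\langle\big|\|\bxi\|^2/d-1\big|\big\rangle+(\|\Gamma\|_{\rm F}+1)/d .
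\]

\begin{lemma}\label{lem:clt}
Let $\phi:\R\to\R^k$ be bounded with finitely many discontinuities, and put $\phi_v(V):=\E[\phi(Z)\mid V]$. Let $F$ be continuous and let $\bu$ be a uniform unit vector of $\R^d$. Then, uniformly as $\Delta\to0$,
\[
\E_\bu F\big(\langle b\,\phi(\bu\cdot\bxi)\rangle\big)=\E_VF\big(\langle b\rangle\phi_v(V)\big)+o(1).
\]
\end{lemma}
\begin{proof}
By the Weierstrass theorem we may take $F$ to be a monomial, of degree $j$ say. By compactness it suffices to consider a sequence of laws along which $\Delta\to0$ and both $v$ and $\langle b\rangle$ converge. The left side is an average over $j$ independent copies $(\bxi^i,b^i)$. We have $\|\bxi^i\|^2/d\to1$ in probability. For $i\ne i'$, $\bxi^i\cdot\bxi^{i'}/d$ has mean $1-v+o(1)$ and variance $(\|\Gamma\|_{\rm F}^2+2\bmm^\intercal\Gamma\bmm)/d^2\to0$. So the conditional law of $(\bu\cdot\bxi^i)_{i\le j}$ given the copies converges, in probability, to the limiting law of $(\sqrt{1-v}\,V+\sqrt v\,V_i')_{i\le j}$, with independent $V_i'$. The marginals of this law do not charge the discontinuities. Hence both sides have the same limit.
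\end{proof}

We apply the lemma to a posterior law, after two perturbations. First, we use only $n$ rows, where $M^{3/4}\le M-n\le2M^{3/4}$, and set $d:=M-n+1$. Second, as in \cite{EM}, we reveal $t$ and $\bze:=\sqrt t\,\bx+\bw'$, where $t$ is uniform on $[0,M^{-1/4}]$, $\bw'$ is standard Gaussian, and both are independent of everything else. Revealing them lowers any equivocation by at most $M^{3/4}$.

Let the data $\cD$ contain $(t,\bze)$ and determine the span of $n-1$ rows of a Haar matrix independent of $\bx$. Let $\bxi\in\R^d$ be the projection of $\bx$ orthogonally to this span, and let $\langle\cdot\rangle:=\E[\,\cdot\mid\cD]$. The variable $\|\bxi\|^2$ has mean $d$ and variance at most $2d$. Integrating the standard identity
\[
\tfrac{d}{dt}\,\E[\operatorname{Tr}{\rm Cov}(\bx\mid\cD)\mid t]=-\E[\|{\rm Cov}(\bx\mid\cD)\|_{\rm F}^2\mid t]
\]
gives $\E\|\Gamma\|_{\rm F}^2\le M^{5/4}$. Therefore
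\begin{equation}\label{eq:pin}
\E\Delta=O(M^{-1/8}).
\end{equation}
Now observe $\tilde y=\sqrt{s'}\,\bu\cdot\bxi+w$, with a fresh uniform $\bu$ and fresh Gaussian noise, where $s'$ is a bounded function of $\cD$. Gaussian inputs maximize the information at given variance, and $\operatorname{Tr}\Gamma/d\le v+\Delta$. Thus
\begin{equation}\label{eq:gauss}
I(\bx;\tilde y\mid\cD,\bu)\le\E\,\CG(s'v)+o(1).
\end{equation}

\subsection{Equivocation without memory}
\begin{proposition}\label{prop:mem}
Fix kernels $P_1,\dots,P_J$ with finite outputs, continuous in $z$, with Gaussian-input informations $C_i$. Suppose that $P_i$ is applied to $(\alpha_i+o(1))M$ coordinates of $\bz$, where $\alpha_i>0$, and that the remaining coordinates are unobserved. If $\sum_i\alpha_iC_i>\CG(s)$, then $H(\bx\mid\by,\bU)\le H(\bx\mid\tilde\by)+o(M)$.
\end{proposition}
\begin{proof}
Let the kernel $P$ apply $P_i$ with probability $(1-\epsilon)\alpha_i$, erase otherwise, and reveal its choice. For small $\epsilon$ it has $C>\CG(s)$. With probability $1-o(1)$ it uses no $P_i$ more often than allowed in the statement. The rows of $\bU$ are exchangeable and $H(\bx)=O(M)$, so it suffices to treat $P$ applied to all coordinates.

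Let $\bu_k$ be the rows of $\bU$ and $\tilde y_k:=\sqrt s\,\bu_k\cdot\bx+w_k$. For $0\le k\le n$ put
\[
H_k:=H(\bx\mid t,\bze,\bu_1,\dots,\bu_n,\,y_1,\dots,y_k,\,\tilde y_{k+1},\dots,\tilde y_n).
\]
Let $\cD_k$ be this data without the row and the output of index $k$, and let $v_k$ be the corresponding $v$. Given $(\bx,\cD_k)$, the row $\bu_k$ is a uniform unit vector orthogonal to the other $n-1$ rows, and
\[
H_{k-1}-H_k=I(\bx;y_k\mid\cD_k,\bu_k)-I(\bx;\tilde y_k\mid\cD_k,\bu_k).
\]
The first term is the mean entropy of $\langle P(\cdot\mid\bu_k\cdot\bxi)\rangle$ minus the mean entropy of $P(\cdot\mid\bu_k\cdot\bxi)$. By \eqref{eq:pin} and Lemma~\ref{lem:clt} with $b=1$, it equals $\E\psi(v_k)+o(1)$. Lemma~\ref{lem:epi} and \eqref{eq:gauss} then give $H_k\le H_{k-1}+o(1)$, uniformly in $k$. Finally $H(\bx\mid\by,\bU)\le H_n+M^{3/4}$ and $H_0\le H(\bx\mid\tilde\by)+(M-n)\CG(s)$.
\end{proof}

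\subsection{Equivocation with memory}\label{sec:eqmem}
For a binary input channel, let $f_T$ be the average of $f$ over the bits $\bc_T$. Let $W_T$ overwrite these bits by fresh uniform ones before applying $W$. Its information density is $\ln f_T$, and $f_T\ge2^{-|T|}f$. Moreover $\bc_T$ is uniform given $(\bx,\bU_{T^c})$, as is seen by changing the signs of rows. So $H(\bx\mid\by,\bU_{T^c})$ for $W$ equals $H(\bx\mid\by,\bU)$ for $W_T$.

\begin{proposition}\label{prop:bin}
Fix $R>\CG(s)$. Uniformly over binary input channels with $\imath\ge MR$ almost surely, $H(\bx\mid\by,\bU)\le H(\bx\mid\tilde\by)+o(M)$.
\end{proposition}
\begin{proof}
Fix an integer $J$ and take $n=J\ell$. We write $\varepsilon_J$ for quantities that vanish uniformly when $M\to\infty$ and then $J\to\infty$. Forgetting the last $M-n$ rows can only increase the equivocation. So we take $\bc\in\{\pm1\}^n$, with $\ln[2^n\PP(\bc\mid\by)]\ge MR-o(M)$. Let
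\[
\sI(b):=\tfrac{1+b}2\ln(1+b)+\tfrac{1-b}2\ln(1-b)
\]
be the capacity of the binary symmetric channel with flip probability $(1-b)/2$.

\noindent\textbf{The profile of the channel.} Given a partition of the $n$ bits into blocks $T_1,\dots,T_J$ of size $\ell$, set $\bar b_\mu:=\E[c_\mu\mid\by,\bc_{T_1},\dots,\bc_{T_{i-1}}]$ for $\mu\in T_i$. Some partition satisfies
\begin{equation}\label{eq:part}
I(\bc;\by)-\textstyle\sum_\mu\E\,\sI(\bar b_\mu)\le\ell\ln2 .
\end{equation}
This is the pinning argument of \cite{Mon}. Order the bits uniformly at random, and let $a_k$ be the mean information between the $k$th bit and the pair formed by $\by$ and the earlier bits. The $a_k$ are nondecreasing, lie in $[0,\ln2]$ and sum to $I(\bc;\by)$. For consecutive blocks, the mean of the left side of \eqref{eq:part} is thus at most $\ell\sum_i(a_{i\ell}-a_{(i-1)\ell+1})\le\ell\ln2$.

Fix such a partition. Let $\Theta_i$ be $\ell^{-1}\sum_{\mu\in T_i}\sI(\bar b_\mu)$ rounded down to a multiple of $1/J$. The profile $\Theta=(\Theta_i)$ is a function of $(\bc,\by)$ with at most $J^J$ values. Let $\sigma$ list $T_1$, then $T_2$, and so on, each in an independent uniform order. Put $b_k:=\E[c_{\sigma_k}\mid\by,\Theta,\sigma,c_{\sigma_1},\dots,c_{\sigma_{k-1}}]$. Then $\sum_k\E\,\sI(b_k)=I(\bc;\by,\Theta)\le I(\bc;\by)+J\ln J$. Also $\bar b_{\sigma_k}$ is a conditional expectation of $b_k$, and $\sI''\ge1$. So \eqref{eq:part} gives $\sum_k\E(b_k-\bar b_{\sigma_k})^2\le\varepsilon_JM$. By uniform continuity,
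\begin{equation}\label{eq:close}
\textstyle\sum_k\E|\sI(b_k)-\sI(\bar b_{\sigma_k})|\le\varepsilon_JM .
\end{equation}
Next, $\sum_k\ln(1+b_kc_{\sigma_k})=\ln[2^n\PP(\bc\mid\by,\Theta)]\ge MR-o(M)$. The terms of this sum have conditional means $\sI(b_k)$ and bounded conditional variances. With \eqref{eq:close} we get $\E(R-J^{-1}\sum_i\Theta_i)_+\le\varepsilon_J$, hence
\begin{equation}\label{eq:prof}
\PP\big(J^{-1}\textstyle\sum_i\Theta_i\le\CG(s)\big)\le\varepsilon_J .
\end{equation}

\noindent\textbf{The replacement.} We generate the output first and regard the rows as observations of $\bx$. Draw $\bx$, $(\bc,\by)$, $\sigma$ and Haar rows $\bar\bu_1,\dots,\bar\bu_n$ independently. Put
\[
\bu_k:=c_{\sigma_k}\sign(\bar\bu_k\cdot\bx)\,\bar\bu_k,\qquad \tilde y_k:=\sqrt{s_k}\,\bar\bu_k\cdot\bx+w_k ,
\]
where $\CG(s_k)=\Theta_i$ for $i=\lceil k/\ell\rceil$, so that $s_k\le3$. With $\bu_k$ as row $\sigma_k$, the codeword, the rows and $\by$ have their original joint law. Define
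\[
H_k:=H\big(\bx\mid t,\bze,\by,\Theta,\sigma,(\bu_j)_{j\le k},(\bar\bu_j,\tilde y_j)_{j>k}\big),
\]
and let $\cD_k$ be this data without $\bu_k$. Then
\begin{equation}\label{eq:step}
H_{k-1}-H_k=I(\bx;\bu_k\mid\cD_k)-I(\bx;\tilde y_k\mid\cD_k,\bar\bu_k).
\end{equation}
By \eqref{eq:gauss} the last term is at most $\E\psi_{\rm G}(\Theta_i,v_k)+o(1)$.

The pair $(\bx,\cD_k)$ determines the first $k-1$ listed bits, and hence $b_k$. Given this pair, $\bu_k$ has density $1+b_k\sign(\bu\cdot\bxi)$ with respect to a uniform unit vector $\bu$ orthogonal to the other rows. Using the symmetry $\bu\to-\bu$, then Lemma~\ref{lem:clt} with $\phi=\sign$ and the convexity of $\sI$,
\begin{align*}
I(\bx;\bu_k\mid\cD_k)&=\E\,\sI(b_k)-\E\,\E_\bu\sI\big(\langle b_k\sign(\bu\cdot\bxi)\rangle\big)\\
&\ge\E\big[\sI(b_k)-\E_V\sI(b_k\phi_{v_k}(V))\big]-o(1).
\end{align*}
The bracket is $\psi(v_k)$ for a sign quantizer followed by a binary symmetric channel of capacity $\sI(b_k)$. By Lemma~\ref{lem:epi} it is at least $\psi_{\rm G}(\sI(b_k),v_k)$. By \eqref{eq:close}, replacing $b_k$ by $\bar b_{\sigma_k}$ costs $\varepsilon_JM$ in total.

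Now $v_k$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{k-1}$, while $\sigma_k$ is uniform among the $m$ indices left in $T_i$. By convexity we may replace $\sI(\bar b_{\sigma_k})$ by its average over these indices. They form a uniform $m$-subset of $T_i$, so this average is within $m^{-1/2}+J^{-1}$ of $\Theta_i$ in $L^1$. Summing \eqref{eq:step} gives $H_n\le H_0+\varepsilon_JM$.

\noindent\textbf{The two ends.} We have $H(\bx\mid\by,\bU)\le H_n+J\ln J+M^{3/4}$. In $H_0$, the profile is independent of $\bx$ and of the rows $\bar\bu_k$. For each of its finitely many values with $J^{-1}\sum_i\Theta_i>\CG(s)$, Proposition~\ref{prop:mem} applies to the finely quantized outputs $\tilde y_k$. With \eqref{eq:prof} this gives $H_0\le H(\bx\mid\tilde\by)+\varepsilon_JM$. Let $J\to\infty$.
\end{proof}

\section{Block error probability on memoryless channels}
We now pass from equivocation to exact decoding.

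\begin{theorem}\label{res:mem}
Let a memoryless channel be not even and satisfy $C>\CG(s)$. There are $\kappa>0$ and $M_0$, depending only on the channel and on $s$, such that for $M\ge M_0$ every code $\cC\subset\Sph$ has a decoder $\hat\bx(\by,\bU)$ with
\[
\PP(\hat\bx\ne\bx\mid\bx)\le1-p(\bx)+e^{-\kappa M}\qquad\text{for all }\bx\in\cC .
\]
For an even channel the same holds for $\delta_0$-non-antipodal codes, with $\kappa$ and $M_0$ depending also on $\delta_0>0$.
\end{theorem}

In particular the average block error probability is at most $\PG+e^{-\kappa M}$. No regularity of $P_{\rm out}$ is required, so the erasure, symmetric and Z channels of \cite{Liu} are covered. The rest of the section is the proof.

Quantize the output to a finite alphabet $\cY$, keeping $C>\CG(s)$ and, if it holds, the property of not being even. Call the resulting kernel $P$. We use two concentration facts.
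\begin{itemize}
\item[(F1)] If $|h(y,z)|\le K(1+|z|)$ and $|T|\ge\beta M$, then any fixed deviation of $|T|^{-1}\sum_{\mu\in T}h(y_\mu,z_\mu)$ from $\E h(Y,Z)$ is negligible, for any kernel. Indeed $(z_1,\dots,z_{M-2})$ is uniform on a ball of radius $\sqrt M$, so by Stirling's formula its density is $O(\sqrt M)$ times the standard Gaussian one, for which Chernoff's bound applies. The last two terms are $O(\sqrt M)$.
\item[(F2)] A function on $\mathcal{SO}(d)$ that is $K$-Lipschitz for the Frobenius norm deviates from its Haar mean by more than $u$ with probability at most $2e^{-(d-2)u^2/(24K^2)}$ \cite[Theorem 5.17]{Mec}. Our functions involve only an incomplete frame, whose law is the same under $\mathcal O(d)$.
\end{itemize}

Fix $\beta>0$ with $(1-\beta)C>\CG(s)$, and reserve a set $T$ of $d=\lceil\beta M\rceil$ rows. Let $\lambda=e^{-aM}$. For $\bx\notin\cC_\lambda$ the bound is trivial once $\kappa\le a$, so we fix $\bx\in\cC_\lambda$. The small constants $\delta,\eta,a$ are chosen at the end.

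\smallskip\noindent\textbf{A short list.} Given $\eta>0$, take $a$ with $3(a+\sqrt{sa})<\eta/8$. We construct from $(\by_{T^c},\bU_{T^c})$ a list $\cL\subset\cC_\lambda$ of size at most $e^{\eta M}$ such that $\{\bx\notin\cL\}$ is negligible.

Mollify $P$ and mix it with the uniform law to get a Lipschitz kernel $Q\ge\epsilon_1$, whose total variation distance to $P$, averaged over $Z$, is at most $2|\cY|\epsilon_1$. Take $\epsilon_1$ so small that the information of $Q$ exceeds $\CG(s)/(1-\beta)$ and that $6|\cY|\epsilon_1\ln(1/\epsilon_1)\le\eta/8$. For $\bx\in\cA\subset\cC_\lambda$ define
\[
G_\cA(\bx;\by,\bU):=\ln\sum_{\bx'\in\cA}\ \prod_{\mu\notin T}\frac{Q(y_\mu\mid[\bU\bx']_\mu)}{Q(y_\mu\mid[\bU\bx]_\mu)} .
\]
Let $\by'$ be the output of $Q$. The average over $\bx\in\cA$ of $\E[G_\cA(\bx;\by',\bU)\mid\bx]$ is an equivocation. It is at most $\eta M/8$ by Proposition~\ref{prop:mem} and Lemma~\ref{lem:code}. So this conditional mean is at most $\eta M/4$ for at least half of $\cA$. Call these words \emph{good for $\cA$}.

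Changing one output changes $G_\cA$ by at most $2\ln(1/\epsilon_1)$. Also $\|(\bU-\bU')\bx'\|_1\le M\|\bU-\bU'\|_{\rm F}$ for $\bx'\in\Sph$. This bounds both the change of $G_\cA$ at fixed outputs and the mean number of outputs that change under an optimal coupling. So $\E[G_\cA\mid\bx,\bU]$ is $O(M)$-Lipschitz in $\bU$. By McDiarmid's inequality and (F2), a good word has $G_\cA(\bx;\by',\bU)\le3\eta M/8$ outside a negligible event. By (F1), $\by$ and $\by'$ can be coupled to differ in at most $3|\cY|\epsilon_1M$ places outside a negligible event. Then $G_\cA(\bx;\by,\bU)\le\eta M/2$.

Start from $\cA_1=\cC_\lambda$, and obtain $\cA_{i+1}$ by removing the words good for $\cA_i$. This ends after $O(M)$ rounds. Put
\[
\cL:=\textstyle\bigcup_i\{\bx'\in\cA_i:G_{\cA_i}(\bx';\by,\bU)\le\eta M/2\}.
\]
Each set in the union has at most $e^{\eta M/2}$ elements, because the numbers $e^{-G_{\cA_i}}$ sum to one. Every word of $\cC_\lambda$ is good in some round, so $\cL$ has the required properties.

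\smallskip\noindent\textbf{Distant codewords.} Let $\delta^2<\beta/2$, and also $\delta\le\delta_0$ if the channel is even. Call $\bx'\in\cC_\lambda$ \emph{distant} if $\|\bx'-\bx\|\ge\delta\sqrt M$, and let $q(\bx')$ be the cosine of the angle between $\bz_T$ and $\bU_T\bx'$. Outside a negligible event $\|\bz_T\|^2/d$ is as close to $1$ as we wish, and then $\|\bx'+\bx\|<\delta\sqrt M$ forces $q(\bx')<0$. Together with Lemma~\ref{lem:angle}, this shows that all distant words have $q(\bx')\le\cos\theta_0$ outside a negligible event determined by $\bU_{T^c}$. In the even case they have $|q(\bx')|\le\cos\theta_0$.

For standard Gaussians $Z,Z'$ of correlation $q$, the Hermite expansion gives
\[
\Psi(q):=\textstyle\sum_{y}\E[P(y\mid Z)P(y\mid Z')]=\sum_{k\ge0}A_kq^k,\qquad A_k\ge0 .
\]
Some $A_k$ with $k\ge1$ is positive since $C>0$, and some $A_k$ with odd $k$ is positive if $P$ is not even. In both cases there is $\gamma>0$ with $\Psi(q)\le\Psi(1)-\gamma$ on the above range of $q$. Choose a Lipschitz kernel $Q_1$ with $\sum_y\E|Q_1(y\mid Z)-P(y\mid Z)|\le\gamma/20$. Replacing $P$ by $Q_1$ changes $\Psi$ by at most $\gamma/10$. Let $\hat\bz'$ be $\bU_T\bx'$ rescaled to norm $\sqrt d$, and keep in a second list $\cL'$ the words $\bx'\in\cL$ with
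\[
S(\bx'):=d^{-1}\textstyle\sum_{\mu\in T}Q_1(y_\mu\mid\hat z'_\mu)\ge\Psi(1)-\gamma/2 .
\]

Couple $\by_T$ optimally with the output of $Q_1$. By (F1), outside one negligible event this changes all scores by at most $\gamma/20$. Given $(\by_{T^c},\bU_{T^c})$, the reserved rows form a Haar basis of the kernel of $\bU_{T^c}$. With the output of $Q_1$, the conditional mean of $S(\bx')$ is therefore within $\gamma/5$ of $\Psi(q(\bx'))$, once $d$ is large and $\|\bz_T\|^2/d$ is close to $1$. By Hoeffding's inequality and (F2), the score is within $\gamma/10$ of this mean except with conditional probability $e^{-\kappa_1M}$. The constant $\kappa_1>0$ depends on $\delta$, but not on $\eta$ or $a$. Take $\eta\le\kappa_1/2$ and sum over $\cL$. Outside a negligible event, $\cL'$ contains $\bx$ and no distant word.

\smallskip\noindent\textbf{Close codewords.} We first find a function $g(y,z)$, bounded together with its first two derivatives in $z$, such that
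\begin{equation}\label{eq:g}
\E[Zg(Y,Z)-g'(Y,Z)]=1,\qquad\E\,g(Y,Z)^2<1/s .
\end{equation}
Let $\bar Z:=\rho Z+\sqrt{1-\rho^2}N$ with an independent standard Gaussian $N$. Let $\bar Y$ equal $Y$, except that with a small probability it is redrawn uniformly. For $\rho<1$ close to $1$ we keep $I(\bar Z;\bar Y)>\CG(s)$. The score $\bar g(y,z):=\partial_z\ln\PP(\bar Y=y\mid\bar Z=z)$ and its derivatives are bounded. Evaluate it at $(\bar Y,\bar Z)$ and put $\mathcal F:=\E\bar g^2$. Then $\E[\bar Z\bar g]=0$ and $\E\bar g'=-\mathcal F$.

The mean Fisher information of $\bar Z$ given $\bar Y$ is $\E(\bar g-\bar Z)^2=1+\mathcal F$. Stam's inequality \cite{Stam} states that a density with Fisher information $\mathcal J$ has entropy at least $\frac12\ln(2\pi e/\mathcal J)$. With Jensen's inequality it gives $I(\bar Z;\bar Y)\le\CG(\mathcal F)$, so $\mathcal F>s$. Gaussian integration by parts in $N$ gives $\E[Z\bar g]=(1-\rho^2)\mathcal F/\rho$. Hence $g:=(\rho/\mathcal F)\,\E[\bar g\mid Y,Z]$ has $\E[Zg]=1-\rho^2$, $\E g'=-\rho^2$ and $\E g^2\le1/\mathcal F$. This proves \eqref{eq:g}.

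The decoder returns a maximizer over $\cL'$ of
\[
\Lambda(\bx'):=\textstyle\sum_{\mu\le M}\int_0^{[\bU\bx']_\mu}g(y_\mu,z)\,dz .
\]
Let $\delta\le\epsilon$, and consider $\bx'=\bx+\bh\in\cC_\lambda$ with $0<\|\bh\|\le\delta\sqrt M$. Write $g_\mu:=g(y_\mu,z_\mu)$, $\mathbf e:=\sqrt M\,\bU\bh/\|\bh\|$ and $\chi(u):=u^2\min(1,\epsilon|u|)$. Below, $K$ denotes constants depending only on $g$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Lambda(\bx')-\Lambda(\bx)\le\bg\cdot\bU\bh+\frac{\|\bh\|^2}{M}\sum_\mu\Big[\tfrac12g'_\mu e_\mu^2+K\chi(e_\mu)\Big].
\end{equation}
Given $(\bz,\by)$, we have $\mathbf e=\tau\bz+\sqrt{1-\tau^2}\,\bb$ with $|\tau|\le\delta/2$ and $\bb$ uniform on $\Sph\cap\bz^\perp$. So $\mathbf e$ can be coupled with a standard Gaussian vector independent of $(\bz,\by)$, at distance at most $2\epsilon\sqrt M$ outside a negligible event. Both $u^2$ and $\chi(u)$ have derivative at most $3|u|$ in absolute value, so this substitution changes the sum by at most $K\epsilon M$. By (F1) and Bernstein's inequality, the sum is then at most $M(\frac12\E g'+K\epsilon)$, except with probability $e^{-\kappa_2M}$. Here $\kappa_2>0$ depends on $\epsilon$, but not on $\delta$ or $a$. By Lemma~\ref{lem:code} there are at most $e^{(2a+s\delta^2)M}$ such words $\bx'$. If $2a+s\delta^2\le\kappa_2/2$, the bound holds for all of them outside a negligible event.

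Decompose $\bg=\alpha\bz+\bg^\perp$ with $\bg^\perp\perp\bz$. By (F1) we may assume $\alpha\ge\E[Zg]-\epsilon$ and $\|\bg\|^2\le M(\E g^2+\epsilon)$. Since $\bx\cdot\bh=-\|\bh\|^2/2$, \eqref{eq:g} and \eqref{eq:taylor} give
\[
\Lambda(\bx')-\Lambda(\bx)\le(1-K\epsilon)\,(\bx+\bn)\cdot\bh,\qquad\bn:=\bU^\intercal\bg^\perp/(1-K\epsilon).
\]
Fix $\epsilon$ so small that $\|\bn\|\le r_0\sqrt M$ for a constant $r_0<s^{-1/2}$. Outside the negligible events, an error implies $\bx+\bn\notin D_\bx$.

We finish with the spherical argument of \cite{Lap}. The direction $\bom$ of $\bn$ is uniform in $\bx^\perp$. As $D_\bx$ is convex and contains $\bx$, an error implies $\bx+r_0\sqrt M\bom\notin D_\bx$. On the AWGN channel, outside a negligible event, $\tilde\by$ is a positive multiple of $\bx+r\sqrt M\bom'$, where $r\ge r_0$ and $\bom'$ has the law of $\bom$. Therefore $\PP(\bx+r_0\sqrt M\bom\notin D_\bx)$ is at most $1-p(\bx)$ plus a negligible probability.

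The constants can be chosen in the order $\beta$, $g$, $\epsilon$, $\kappa_2$, $\delta$, $\kappa_1$, $\eta$, $a$, $\epsilon_1$, and none depends on the code. This proves Result~\ref{res:mem}.\hfill$\square$

\section{Binary input channels with arbitrary memory}
\begin{theorem}\label{res:bin}
Fix $s,\delta_0>0$ and $R>\CG(s)$. There is a sequence $\varepsilon_M\to0$ with the following property. For every channel $W$ with input $\{\pm1\}^M$ and every $\delta_0$-non-antipodal code $\cC\subset\Sph$, if $\bx$ is uniform on $\cC$ and $\sign(\bU\bx)$ is transmitted, then the optimal decoder satisfies
\[
\PP(\hat\bx\ne\bx)\le\PG+\PP(\imath<MR)+\varepsilon_M .
\]
If moreover $\cC$ has minimum distance at least $M^{-1/4}$, then $\PG$ can be replaced by the fraction of codewords with $p(\bx)<\exp(-M^{1/5})$.
\end{theorem}

The code enters the bound only through its AWGN performance, and the channel only through the law of its information density. Finite-state, deletion and insertion channels are particular cases. The second statement is a vanishing error floor property. For instance, suppose that $\PP(\imath<MR)\to0$ and that every word of such a code is decoded on the AWGN channel with probability only $0.01$. Its block error probability on $W$ still tends to zero.

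The proof uses the two-set hypercontractive inequality \cite[Section 10.1]{OD}. Let $\nu$ be the uniform measure on the cube. If the pairs of uniform bits $(c_\mu,c'_\mu)$ are independent, each with correlation $\rho$, then
\begin{equation}\label{eq:hyp}
\PP(\bc\in S,\ \bc'\in S')\le\big(\nu(S)\nu(S')\big)^{1/(1+|\rho|)}.
\end{equation}

\begin{lemma}\label{lem:pair}
For every $b>0$ there is $\kappa_b>0$ with the following property. Let $\bc,\bc'\in\{\pm1\}^d$ be the signs of two vectors at angle $\theta$ after a common Haar rotation, and let $\bar\theta:=\min(\theta,\pi-\theta)$. Let $\varphi,\varphi'$ be probability densities with respect to $\nu$, and let $A\ge1$. Then
\[
\E\big[\varphi(\bc)\,\mathbf 1\{A\varphi'(\bc')\ge\varphi(\bc)\ge e^{bd}\}\big]\le11(d+1)^2A\,e^{-\kappa_bd\bar\theta}.
\]
\end{lemma}
\begin{proof}
Given their Hamming distance $w$, the pair $(\bc,\bc')$ is uniform among pairs at that distance. This law is at most $d+1$ times the law in \eqref{eq:hyp} with $\rho=1-2w/d$. Put $\bar w:=\min(w,d-w)$. As $\varphi\le2^d$, it suffices to consider the levels $e^j\le\varphi(\bc)<e^{j+1}$ with $j-bd\in\{0,\dots,d\}$. The sets $\{\varphi\ge e^j\}$ and $\{A\varphi'\ge e^j\}$ have measures at most $e^{-j}$ and $Ae^{-j}$. By \eqref{eq:hyp}, given $w$, each level contributes at most
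\[
(d+1)\,e^{j+1}A\,e^{-j/(1-\bar w/d)}\le e(d+1)Ae^{-b\bar w}.
\]

It remains to bound $\E e^{-b\bar w}$. Let $\mathbf G,\mathbf G'$ be independent standard Gaussian vectors. Follow the half great circle from $\mathbf G$ in the direction of $\mathbf G'$, and let $w(\theta)$ count the signs changed at angle $\theta$. It has the law of $w$ and is nondecreasing in $\theta$. Also $d-w(\theta)$ has the law of $w(\pi-\theta)$. Thus $\E e^{-b\bar w}\le2\E e^{-bw(\bar\theta)}$. Except with probability at most $(4/5)^d$ we have $\|\mathbf G'\|\le2\|\mathbf G\|$. Then $\mathbf G+(\bar\theta/\pi)\mathbf G'$ is at angle at most $\bar\theta$ from $\mathbf G$. Its number of changed signs is binomial with parameters $d$ and $\pi^{-1}\arctan(\bar\theta/\pi)$. Hence $\E e^{-b\bar w}\le4e^{-\kappa_bd\bar\theta}$ for a suitable $\kappa_b$.
\end{proof}

We now prove Result~\ref{res:bin}. All $o(1)$ terms depend only on $s,\delta_0,R$. We may assume $R\le\ln2$, since $\imath\le M\ln2$.

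\smallskip\noindent\textbf{Two reductions.} Modify the channel so that, when $\imath<MR$, it outputs a flag and its input $\bc$. The new information density is at least $MR$ almost surely. Running a decoder for the new channel on the old output costs at most $\PP(\imath<MR)$. So we assume $\imath\ge MR$ almost surely.

Let $\lambda:=\exp(-M^{1/5})$. We shall prove that every $\cA\subset\cC_\lambda$ of minimum distance at least $M^{-1/4}$ can be decoded with average error $o(1)$. Taking $\cA=\cC_\lambda$ gives the second statement. For the first, let $\lambda':=M^{-1/10}$ and take a maximal $M^{-1/4}$-separated subset $\cA$ of $\cC_{\lambda'}$. The balls of radius $M^{-1/4}$ around $\cA$ cover $\cC_{\lambda'}$. By Lemma~\ref{lem:code} each contains $O(M^{1/5})$ words of $\cC_{\lambda'}$. Their AWGN output laws are within $O(M^{-1/4})$ in total variation of that of the center. Since the cones are disjoint, the values $p(\bx)$ of these words sum to at most $1+o(1)$. Hence $|\cA|/|\cC|\ge1-\PG-o(1)$, and it suffices to decode $\cA$.

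\smallskip\noindent\textbf{A short list.} Let $\bx$ be uniform on $\cA$. Fix $\beta>0$ with $R-2\beta>\CG(s)$, and put $\gamma:=\beta R/4$. We first select reserved rows that carry information. Put each index in $T$ independently with probability $\beta$. Fix $\by$ and $j\ge MR$, and let
\[
S:=\{e^j\le f<e^{j+1}\},\qquad S_T:=\{f_T\ge e^{j-\gamma M}\}.
\]
We have $\nu(S)\le e^{-j}$ and $\nu(S_T)\le e^{\gamma M-j}$. Membership in $S_T$ does not depend on $\bc_T$, so $\nu(S\cap S_T)\le\|(\mathbf 1_S)_T\|_{L^2(\nu)}\,\nu(S_T)^{1/2}$. By \eqref{eq:hyp} with $\rho=1-\beta$,
\[
\E_T\|(\mathbf 1_S)_T\|_{L^2(\nu)}^2\le e^{-j(1+\beta/2)} .
\]
Given $\by$, the probability that $\bc\in S$ and $f<e^{\gamma M}f_T$ is therefore at most $e^{j+1}\E_T\nu(S\cap S_T)\le e^{1-\gamma M/2}$. There are at most $M+1$ levels. So we can fix $T$ with $\beta M/2\le|T|\le2\beta M$ and
\begin{equation}\label{eq:gain}
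\PP\big(f(\bc;\by)\ge e^{\gamma M}f_T(\bc;\by)\big)=1-o(1).
\end{equation}

The channel $W_T$ of Section~\ref{sec:eqmem} has information density at least $M(R-2\beta)$. Proposition~\ref{prop:bin}, and Lemma~\ref{lem:code} with arbitrarily small $a$, give $H(\bx\mid\by,\bU_{T^c})=o(M)$. Let $\cL$ consist of the words of posterior probability at least $e^{-\eta M}$ given $(\by,\bU_{T^c})$. For any fixed $\eta>0$, we have $|\cL|\le e^{\eta M}$ and $\PP(\bx\notin\cL)=o(1)$. The decoder maximizes $f(\bc';\by)$ over $\bx'\in\cL$, where $\bc':=\sign(\bU\bx')$. Set $\delta:=\min(\delta_0,1,\kappa_R/(8s))$.

\smallskip\noindent\textbf{Distant codewords.} Condition on $(\bx,\by,\bU_{T^c})$, and assume that $\bx\in\cL$ and that the conclusion of Lemma~\ref{lem:angle} holds. For $\bx'\in\cL$ define a density on $\{\pm1\}^T$ by
\[
\varphi_{\bx'}(\cdot):=f(\bc'_{T^c},\,\cdot\,;\by)/f_T(\bc';\by).
\]
The reserved rows have density $\varphi_\bx(\bc_T)$ with respect to a Haar basis of the kernel of $\bU_{T^c}$. The posterior defining $\cL$ is proportional to $f_T$, so $f_T(\bc';\by)\le e^{\eta M}f_T(\bc;\by)$. On the event \eqref{eq:gain}, $f(\bc';\by)\ge f(\bc;\by)$ thus implies
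\[
e^{\eta M}\varphi_{\bx'}(\bc'_T)\ge\varphi_\bx(\bc_T)\ge e^{\gamma|T|}.
\]
If $\|\bx'-\bx\|\ge\delta\sqrt M$, then Lemma~\ref{lem:pair} applies with $\bar\theta\ge\theta_0$, because the code is non-antipodal. Summing over $\cL$ gives probability $O(M^2)\exp(2\eta M-\kappa_\gamma\theta_0\beta M/2)$. This vanishes for small $\eta$.

\smallskip\noindent\textbf{Close codewords.} Given $\bx$, the pair $(\bU,\by)$ has density $f(\bc;\by)$ with respect to the product of its marginals. Let $r\le\|\bx'-\bx\|\le\min(2r,\delta\sqrt M)$, so that $\bar\theta\ge r/\sqrt M$. Lemma~\ref{lem:pair} with $\varphi=\varphi'=f(\cdot\,;\by)$ and $A=1$ gives
\[
\PP\big(f(\bc';\by)\ge f(\bc;\by)\mid\bx\big)=O(M^2)\,e^{-\kappa_Rr\sqrt M}.
\]
There are at most $\lambda^{-2}e^{4sr^2}$ such words, and $4sr^2\le\kappa_Rr\sqrt M/2$. Sum over the $O(\ln M)$ values $r=2^iM^{-1/4}\le\delta\sqrt M$. The total is at most $\exp(2M^{1/5}-\kappa_RM^{1/4}/2+O(\ln M))=o(1)$. This proves Result~\ref{res:bin}.\hfill$\square$

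\section{Achieving the capacity from any AWGN code}
One extra coordinate removes both the equal-energy and the non-antipodal requirements. Fix $s'>s$ and let $\epsilon:=1-s/s'$. Given a finite set of words in $\R^{M-1}$, discard those with $(1-\epsilon)\|\bx\|^2>(1-\epsilon/2)M$, and \emph{pad} the others:
\[
\bx\mapsto\Big(\sqrt{1-\epsilon}\,\bx,\ \sqrt{M-(1-\epsilon)\|\bx\|^2}\Big)\in\Sph .
\]

\begin{theorem}\label{res:univ}
Consider a sequence of possibly random codebooks in $\R^{M-1}$, independent of $\bU$. Assume that a uniform codeword satisfies $(\|\bx\|^2/M-1)_+\to0$ in probability, and that the average block error probability on the AWGN channel of signal-to-noise ratio $s$ vanishes. After padding and rotation, the average block error probability of optimal decoding vanishes
\begin{itemize}
\item on every memoryless channel with $C>\CG(s')$;
\item after sign quantization, on every sequence of binary input channels with $\PP(\imath<MR)\to0$ for some $R>\CG(s')$.
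\end{itemize}
\end{theorem}
\begin{proof}
A vanishing fraction of the words is discarded. The last coordinate of a padded word is at least $\sqrt{\epsilon M/2}$, so the padded code is $\sqrt{2\epsilon}$-non-antipodal. Its first $M-1$ AWGN outputs at ratio $s'$ are those of the original word at ratio $s$. Apply Results~\ref{res:mem} and~\ref{res:bin} with $s'$.
\end{proof}

The encoder does not depend on the channel. Starting from codes of rate close to $\CG(s)$ and taking $s'$ close to $s$, the loss in rate is arbitrarily small. For SS codes, rotating amounts to multiplying the coding matrix on the left by a Haar matrix, which leaves the ensembles of \cite{Liu} invariant. Up to padding, every AWGN block error theorem for SS codes therefore extends to the above channels, whatever the spectrum, power allocation or spatial coupling. The codes of \cite{JB} with their outer code are one example.

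None of the ingredients can be omitted. If a finite-output channel has $C<\CG(s)$, then $I(\bx;\by\mid\bU)\le M(C+o(1))$, so by Fano's inequality good AWGN codes of rate between $C$ and $\CG(s)$ fail on it. Without rotation, a code inside one orthant is erased by the sign quantizer. On an even channel, the code $\{\bx,-\bx\}$ cannot be decoded.

Our results concern decoding with unlimited computation, and say nothing about the threshold of message passing studied in \cite{Liu}. We also do not prove the comparison for real input channels with arbitrary memory.

\end{document}
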